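# On the Limits of Distributional Discrepancy for Experimental Design with Unequal Assignment Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the guarantees of Rao and Zhang (2025) for randomized trials with unequal assignment probabilities can be improved. Suppose that covariate vectors have norm at most 1 and each unit is treated with probability $p\le 1/2$. Allow the norm of the assignment covariance to exceed that of the Bernoulli design by a factor $1+\epsilon\le 2$. We prove that the optimal worst-case covariate imbalance is exactly $p(1-p)(1+\epsilon)^2/\epsilon$ whenever this number is at least 4, and lies in $[8/9,4]$ otherwise.

The matching design comes from a theorem that holds for arbitrary probabilities. Any positive definite matrix with the correct diagonal, whose inverse is a diagonal matrix plus a Gram matrix of vectors of norm at most $1/2$, is exactly the covariance of a $\pm1$ assignment. The constant $1/2$ is optimal. We also determine, within an additive $p^2$, the worst-case optimum of distributional discrepancy minimization on augmented covariates. The sharp upper bounds are existence results. A polynomial-time design comes within a factor 4.5 of the optimal worst-case imbalance.

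## 1 INTRODUCTION

An experimenter who assigns treatments independently has the best protection against arbitrary outcomes, but may leave the observed covariates badly balanced. Harshaw et al. (2024) measure both concerns by operator norms. For an assignment $z\in\{\pm1\}^n$ and a covariate matrix $X$, *robustness* is measured by $\|\mathrm{Cov}(z)\|$ and *imbalance* by $\|\mathrm{Cov}(X^\top z)\|$. When the rows of $X$ have norm at most 1, their Gram-Schmidt Walk (GSW) design bounds these by $1/\phi$ and $1/(1-\phi)$, for a chosen $\phi\in(0,1)$.

Rao and Zhang (2025) point out that this guarantee is weak when the treatment probability $p$ is small, because independent assignment already has $\|\mathrm{Cov}(z)\|=4p(1-p)$. Their Multiplicative Weights Update (MWU) design is within a constant factor of the better of the Bernoulli design and the GSW guarantee, and they propose refining this bound as future work. We determine how much refinement is possible.

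### 1.1 Our Contributions

Throughout, covariate vectors have norm at most 1.

First, we determine the trade-off between balance and robustness at a common probability $p\le1/2$. Require $\|\mathrm{Cov}(z)\|\le(1+\epsilon)\,4p(1-p)$ with $0<\epsilon\le1$. We show that no design can guarantee imbalance below
$$\kappa(p,\epsilon)=\frac{p(1-p)(1+\epsilon)^2}{\epsilon},$$
and that imbalance $\max\{\kappa,4\}$ is always attainable. The lower bound is therefore exact when $\kappa\ge4$, in particular for all $\epsilon\le p(1-p)/4$. For all $\epsilon\le 1$, the optimum is $\Theta(1+p/\epsilon)$.

Balance is thus almost free when treatment is rare. At $p=0.01$, imbalance 4 is attainable with robustness within $0.25\%$ of the Bernoulli design. The GSW guarantee at the same imbalance is more than 33 times the Bernoulli value.

Second, we give a dimension-free condition under which a matrix is *exactly* the covariance of an assignment with given probabilities (Theorem 4.2). This is our main technical result. It allows arbitrary marginals and arbitrarily ill-conditioned matrices, and a two-unit example shows that its constant is optimal.

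Third, we determine the worst-case optimum of Distributional Discrepancy Minimization (DDM) on augmented covariates, within an additive $(1-\phi)p^2$. At $p=0.1$ and $\phi=0.5$, it lies in $[0.600,0.605]$. The GSW guarantee is 1, and the worst case of the MWU guarantee is at least $27/4$.

### 1.2 Related Work

**Balance-Robustness Trade-off.** The closest works are Harshaw et al. (2024), who build on Bansal et al. (2018), and Rao and Zhang (2025). Harshaw et al. prove a lower bound at $p=1/2$ by a trace argument on groups of identical units (arXiv version, Proposition A1). Our lower bound $\kappa$ adapts that argument to general $p$ and to tight frames. Most of our work goes into showing that it is attained.

Azriel et al. (2022) study blocking under unequal allocation. Ercan (2026, Theorem 1.6) proves a ridge-type variance bound for general sampling laws, with a factor 5.569 on the independent-sampling term. Our concern is the regime where that factor is close to 1.

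**Realizable Covariance Matrices.** Deciding whether given first and second moments belong to a binary vector is NP-hard (Pitowsky, 1991). For fair signs, it is membership in the cut polytope (Huber and Marić, 2017). The sufficient conditions of Qaqish (2003) and Kuna et al. (2007) bound sums of absolute values of regression coefficients or pair correlations. Our condition bounds no such sum. The matrices we realize arise in covariance selection (Dempster, 1972), and Opper and Winther (2001) use them to *approximate* the covariances of spin systems.

**Discrepancy Theory and Balanced Sampling.** Moving a fractional assignment along a kernel direction goes back to Beck and Fiala (1981) and underlies the cube method of Deville and Tillé (2004). Our Algorithm 1 is a list-sequential scheme in the sense of Bondesson and Thorburn (2008), with a reweighted GSW direction.

**Roadmap.** Sections 2 and 3 give the notation and the problem. Section 4 states the results, and Section 5 explains the constructions. The Supplementary Materials contain all proofs.

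## 2 NOTATIONS

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,B\rangle=\mathrm{tr}(AB^\top)$, and $\preceq$ for the Loewner order. The entrywise product is $A\circ B$. By the Schur product theorem, it preserves positive semidefiniteness and positive definiteness. We also use the fact that $A_{ii}(A^{-1})_{ii}\ge1$ for $A\succ0$. A coordinate $i$ of $y\in[-1,1]^n$ is *alive* if $|y_i|<1$.

## 3 PROBLEM SETUP

Unit $i\in[n]$ has a treatment probability $p_i\in(0,1)$ and covariates $x_i\in\mathbb R^d$ with $\|x_i\|\le1$. The covariates form the rows of $X$. A random $z\in\{\pm1\}^n$ is a *feasible design* if $\Pr(z_i=1)=p_i$ for all $i$. Its variances are then
$$v_i=4p_i(1-p_i).$$

Given potential outcomes $a_i,b_i$, put $\mu_i=a_i/p_i+b_i/(1-p_i)$. The Horvitz-Thompson estimator $\hat\tau$ of the average treatment effect (ATE) has error $\mu^\top(z-\mathbb Ez)/(2n)$. Hence $4n^2\,\mathrm{Var}(\hat\tau)=\mu^\top\mathrm{Cov}(z)\mu$.

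### 3.1 The Best Possible Guarantees

Let all $p_i$ equal $p$, where $p\le1/2$ without loss of generality, and write $v=4p(1-p)$. The best imbalance that can be guaranteed at robustness $(1+\epsilon)v$ is
$$K^*(p,\epsilon)=\sup_{n,d,X}\ \min\left\{\|\mathrm{Cov}(X^\top z)\|:\ z\text{ feasible},\ \|\mathrm{Cov}(z)\|\le(1+\epsilon)v\right\}.$$
For $\phi\in(0,1)$, the best guarantee for the DDM problem on augmented covariates is
$$\alpha^*(p,\phi)=\sup_{n,d,X}\ \min_{z\text{ feasible}}\|\mathrm{Cov}(Bz)\|,\qquad B=\begin{pmatrix}\sqrt\phi\,I\\ \sqrt{1-\phi}\,X^\top\end{pmatrix}.$$

### 3.2 What the Known Designs Give

The GSW design shows that $\alpha^*\le1$. With accuracy parameter $\eta\in(0,1)$, the MWU design guarantees
$$\|\mathrm{Cov}(Bz)\|\le\alpha_{MWU}=(1+\eta)^2\min\{v\|B\|^2,\ 1+1/\eta\}.$$
This gives robustness $\alpha_{MWU}/\phi$ and imbalance $\alpha_{MWU}/(1-\phi)$.

If the first term attains the minimum, the imbalance bound is at least $v\|X\|^2$, which is unbounded. If the second does, the robustness bound exceeds 1. As stated, these guarantees therefore do not show that $K^*$ is finite when $(1+\epsilon)v<1$.

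## 4 OUR RESULTS

### 4.1 Lower Bounds

The following bounds apply to all designs, whatever their running time. Define
$$\Gamma(k)=4p(1-kp)\big(\phi+(1-\phi)k\big).$$

**Theorem 4.1.** *Let $p\in(0,1/2]$, $\epsilon\in(0,1]$ and $\phi\in(0,1)$. Then*
$$K^*(p,\epsilon)\ge\max\{\kappa(p,\epsilon),\,8/9\},\qquad \alpha^*(p,\phi)\ge\max_{k\in\{1,2,\dots\}}\Gamma(k).$$

### 4.2 Designs That Meet the Lower Bounds

On the extremal instances for $\kappa$, equality determines every entry of $\mathrm{Cov}(z)$. To attain $\kappa$, we must therefore produce a design with a prescribed covariance matrix.

**Theorem 4.2 (Exact realizability).** *Let $(p_i)\in(0,1)^n$, and let $\Sigma\succ0$ satisfy $\Sigma_{ii}=v_i$ for all $i$. Suppose that*
$$\Sigma^{-1}=A+G,\qquad A\text{ diagonal},\quad G\succeq0,\quad G_{ii}\le\tfrac14\ \text{ for all }i.$$
*Then some feasible design has $\mathrm{Cov}(z)=\Sigma$. The statement is false if $1/4$ is replaced by any larger constant.*

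Let $r_K(v)=2K-2\sqrt{K(K-v)}$, the smaller root of $r-r^2/(4K)=v$.

**Theorem 4.3 (Balance-robustness trade-off).** *For every $(p_i)\in(0,1)^n$, every $X$ with rows of norm at most 1, and every $K\ge4$, some feasible design satisfies*
$$\mathrm{Cov}(z)\preceq\mathrm{diag}\big(r_K(v_i)\big),\qquad \|\mathrm{Cov}(X^\top z)\|\le K.$$
*Consequently, for $p\le1/2$ and $\epsilon\in(0,1]$, we have $K^*(p,\epsilon)=\kappa(p,\epsilon)$ if $\kappa(p,\epsilon)\ge4$, and $8/9\le K^*(p,\epsilon)\le4$ otherwise.*

The DDM objective asks for one joint matrix inequality in place of two separate ones. For $c\in(0,1)$ and $p\in[0,1]$, put $q=\min\{p,1-p\}$, $v=4p(1-p)$ and $q_c=1-1/(2\sqrt c)$. Define
$$w_c(p)=\frac{4q}{\min_{q\le s\le1/2}\left(\frac1{1-s}-4cs\right)}=\begin{cases}v/(1-cv),& q\ge q_c,\\ q/(\sqrt c-c),& q\le q_c.\end{cases}\tag{1}$$

**Theorem 4.4 (The DDM objective).** *Let $c\in(0,1)$.*

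*(a) For every $(p_i)\in(0,1)^n$ and every $X$ with rows of norm at most 1, some feasible design satisfies*
$$\mathrm{Cov}(z)\preceq\left(\mathrm{diag}\big(1/w_c(p_i)\big)+cXX^\top\right)^{-1}.$$
*If $c\le1/4$, Algorithm 1 samples such a design with polynomially many arithmetic operations.*

*(b) No other positive function $w\le w_c$ on $(0,1)$ has the property in (a).*

*(c) For $p\le1/2$ and $\phi\in(0,1)$, we have $\bar\alpha-(1-\phi)p^2\le\alpha^*(p,\phi)\le\bar\alpha$, where*
$$\bar\alpha=\max_{k\in[1,\infty)}\Gamma(k)=\begin{cases}4p(1-p),&\phi\ge\frac{1-2p}{1-p},\\[2pt] \dfrac{(1-\phi+p\phi)^2}{1-\phi},&\text{otherwise.}\end{cases}$$
*Moreover, $\alpha^*=\bar\alpha$ whenever the maximizing $k$ is an integer, which includes the first case.*

At $p=1/2$, part (a) is the GSW bound with $\phi=1-c$. For general $p$, take $1/c=\max\{4,\,v(1+1/\epsilon)\}$. Algorithm 1 then has robustness at most $(1+\epsilon)v$ and imbalance at most $1/c$. Since $v(1+1/\epsilon)\le4\kappa$, Theorem 4.1 gives $1/c\le4.5\,K^*(p,\epsilon)$ for all $\epsilon\le1$.

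**Estimating the ATE.** The GSW and MWU analyses bound the variance of $\hat\tau$ by a ridge regression loss. Theorem 4.2 gives a design whose variance *equals* such a loss.

**Proposition 4.5.** *Under the assumptions of Theorem 4.3, there are a feasible design and weights $D_i\in[v_i,\ v_i/(1-v_i/K)]$ such that, for all potential outcomes,*
$$4n^2\,\mathrm{Var}(\hat\tau)=\min_{\beta\in\mathbb R^d}\Big\{\sum_iD_i(\mu_i-x_i^\top\beta)^2+K\|\beta\|^2\Big\}.$$

The corresponding value for the Bernoulli design is $\sum_iv_i\mu_i^2$.

## 5 OUR CONSTRUCTIONS

To prove Theorem 4.2, we hold $G$ fixed and let the mean vary. Each $y\in[-1,1]^n$ determines a candidate covariance $F(y)$ with diagonal $1-y_i^2$. On the alive coordinates, its inverse agrees with $G$ off the diagonal.

Given a quadratic function of $z$, we compute the expectation it would have under mean $y$ and covariance $F(y)$. We show that this quantity is minimized at a vertex of the cube. Hence no quadratic inequality separates the candidate moments from those of actual designs. The key step finds a direction of negative curvature inside every face on which the quantity is not affine.

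### 5.1 A Sequential Design

The argument above does not provide an efficient sampler. When $c\le1/4$, the inequality in Theorem 4.4(a) can be achieved by assigning the units one at a time.

> **Algorithm 1** Sequential$(X,(p_i),c)$
>
> 1. Set $y_i\leftarrow2p_i-1$ for all $i$.
> 2. For $i=1,\dots,n$:
>    - Set $w_j\leftarrow(1-y_j^2)/\big(1-c(1-y_j^2)\big)$ for $j>i$.
>    - Set $g\leftarrow\big(I+c\sum_{j>i}w_jx_jx_j^\top\big)^{-1}x_i$.
>    - Draw $z_i\in\{\pm1\}$ with mean $y_i$.
>    - Set $y_j\leftarrow y_j-(z_i-y_i)\,c\,w_j\,x_j^\top g$ for $j>i$, and then $y_i\leftarrow z_i$.
> 3. Return $z$.

The weight $w_j$ shrinks as $y_j$ approaches $\pm1$. This keeps every update inside the cube.

## 6 CONCLUDING REMARKS

Under unequal assignment probabilities, bounded imbalance costs only a factor $1+O(p)$ in robustness. Once the permitted imbalance is at least 4, the trace bound is the only worst-case obstruction.

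Our results leave three gaps. When $\kappa<4$, we determine $K^*$ only up to a constant factor. Our bounds on $\alpha^*$ differ by up to $(1-\phi)p^2$, because block sizes are integers. Finally, we have not given polynomial-time samplers for Theorems 4.2 and 4.3, for Proposition 4.5, or for Theorem 4.4 with $c>1/4$.

---

# Supplementary Materials

## A Proof of Theorem 4.1

**Tight frames.** Fix $1\le d\le n$ and put $t=d/n$. The Schur-Horn theorem (Horn, 1954) says that a real symmetric matrix with given spectrum and diagonal exists whenever the spectrum majorizes the diagonal. So there is a rank-$d$ orthogonal projection $\Pi$ with all diagonal entries equal to $t$. Write $\Pi=tXX^\top$ with $X\in\mathbb R^{n\times d}$. The rows of $X$ are unit vectors.

Let a feasible design have covariance $C$, with $\|C\|\le(1+\epsilon)v$ and $\|X^\top CX\|=K$. Then
$$nv=\langle I-\Pi,C\rangle+t\,\mathrm{tr}(X^\top CX)\le(n-d)(1+\epsilon)v+tdK.$$
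Therefore $K\ge v\big((1+\epsilon)t-\epsilon\big)/t^2$. As $t$ tends to $2\epsilon/(1+\epsilon)$ through rationals in $(0,1]$, the right side tends to $\kappa(p,\epsilon)$.

**Identical units.** The number $N$ of treated units is an integer, so $\mathbb EN^2\ge\mathbb EN$. With $m=\sum_ip_i$, every feasible design thus satisfies
$$\mathrm{Var}(\mathbf 1^\top z)=4\,\mathrm{Var}(N)\ge4m(1-m).\tag{2}$$

Take $k$ units with $d=1$ and all $x_i=1$. The least $k$ with $kp\ge1/3$ has $kp\le2/3$, so (2) gives $K^*\ge8/9$.

For any $k$, we have $B^\top B\mathbf 1=\lambda\mathbf 1$ with $\lambda=\phi+(1-\phi)k$. The unit vector $\theta=B\mathbf 1/\sqrt{k\lambda}$ satisfies
$$\mathrm{Var}(\theta^\top Bz)=\frac\lambda k\,\mathrm{Var}(\mathbf 1^\top z)\ge\Gamma(k).$$
Hence $\alpha^*\ge\Gamma(k)$. ∎

## B Proof of Theorem 4.2

Fix $G\succeq0$ with $G_{ii}\le1/4$. In this section $v_i=1-y_i^2$, which agrees with the earlier notation at $y_i=2p_i-1$.

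### B.1 The Candidate Covariances

**Lemma B.1.** *Let $y\in[-1,1]^n$ have alive set $T$. There is a unique positive definite $T\times T$ matrix $F$ such that $F_{ii}=v_i$ and $F^{-1}-G_{TT}$ is diagonal. Extend it by zeros to an $n\times n$ matrix $F(y)$. Then $F(y)$ is continuous on the cube and smooth on the relative interior of each face.*

*Proof.* For symmetric $M$, maximize $\det(R)e^{-\langle M,R\rangle}$ over the compact set of positive semidefinite matrices with unit diagonal. Every maximizer is positive definite. The logarithm of the objective is strictly concave, so the maximizer $R(M)$ is unique and is characterized by $R^{-1}-M$ being diagonal. Compactness and uniqueness imply that $R(M)$ is continuous in $M$.

Let $V=\mathrm{diag}(v_i)$ and $M=V^{1/2}GV^{1/2}$. By the characterization, $R(M)=R(M_{TT})\oplus I$. Hence $F(y)=V^{1/2}R(M)V^{1/2}$ is the unique matrix described, and it is continuous in $y$.

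The map sending $h\in\mathbb R^T$ to the diagonal of $(\mathrm{diag}(h)+G_{TT})^{-1}$ has Jacobian $-F\circ F$, which is nonsingular. Smoothness follows from the inverse function theorem and uniqueness. ∎

For the rest of this subsection, restrict all vectors and matrices to $T$. Write $F^{-1}=\mathrm{diag}(h)+G$. Since $h_i+G_{ii}\ge1/v_i$,
$$h_i\ge\frac1{v_i}-\frac14\ge\frac34.\tag{3}$$
Put $D=\mathrm{diag}(1/h_i)$. Then $F\preceq D$, because $G\succeq0$.

**Lemma B.2.** *Let $u\ne0$, and let $\xi$ be the derivative of $h$ along $y+tu$ at $t=0$. Put $L=F\circ(D-F)$. Then $\xi^\top L\xi<u^\top F^{-1}u$.*

*Proof.* By (3), $1/h_i-v_i\le v_i/(4h_i)$. The Schur product theorem gives
$$0\preceq L\preceq D\circ(D-F)\preceq\Omega:=\mathrm{diag}\Big(\frac{v_i}{4h_i^2}\Big).$$
It follows that $L\Omega^{-1}L\preceq L$. With $\zeta=L\xi$ and $E=\xi^\top L\xi$, this says
$$\sum_i\frac{4h_i^2}{v_i}\zeta_i^2\le E.\tag{4}$$

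Differentiating $F_{ii}=1-y_i^2$ gives $\big((F\circ F)\xi\big)_i=2y_iu_i$. Since $L=\mathrm{diag}(v_i/h_i)-F\circ F$, we get $\xi_i=(h_i/v_i)(2y_iu_i+\zeta_i)$. Thus
$$E=\sum_i\frac{h_i}{v_i}\big(2y_iu_i\zeta_i+\zeta_i^2\big).\tag{5}$$

Write $E=2E-E$. Apply (5) to the first term and (4) to the second, and then maximize over each $\zeta_i$. Since $4h_i-2>0$,
$$E\le\sum_i\frac{h_i}{v_i}\Big(4y_iu_i\zeta_i-(4h_i-2)\zeta_i^2\Big)\le\sum_ih_iu_i^2\,\frac{4y_i^2}{v_i(4h_i-2)}.$$
By (3) and $|y_i|<1$,
$$v_i(4h_i-2)\ge4-3v_i=1+3y_i^2>4y_i^2.$$
Hence $E<\sum_ih_iu_i^2\le u^\top F^{-1}u$. ∎

### B.2 A Minimum Principle

**Lemma B.3.** *For every symmetric matrix $Q$ and vector $\ell$, the function*
$$\Psi(y)=\ell^\top y+\langle Q,\ yy^\top+F(y)\rangle$$
*attains its minimum over $[-1,1]^n$ at a vertex.*

*Proof.* By continuity, a minimizer exists. Choose a minimizer $y$ with the smallest alive set $T$, and suppose that $T\neq\emptyset$. We vary only the coordinates in $T$. The terms involving other coordinates are then affine, so we may take $Q$ and $F=F(y)$ to be $T\times T$ matrices.

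The matrix $yy^\top+F(y)$ has unit diagonal at every point. Adding $\mathrm{diag}(s)$ to $Q$ therefore changes $\Psi$ by a constant. It also adds $(F\circ F)s$ to the diagonal of $FQF$. Since $F\circ F$ is invertible, we may assume that
$$Z=FQF\quad\text{has zero diagonal.}$$

If $Z=0$, then $Q=0$ and $\Psi$ is affine on the face. An affine function with an interior minimum is constant, so a vertex is also a minimizer. This contradicts the choice of $y$.

Otherwise $Z$ is nonzero and has trace zero, so it has a negative eigenvalue. By congruence, the least eigenvalue $-\lambda$ of $F^{1/2}QF^{1/2}$ is negative. Let $e$ be a corresponding unit eigenvector, and put $u=F^{1/2}e$. Then
$$u^\top Qu=-\lambda,\qquad u^\top F^{-1}u=1,\qquad Z+\lambda F\succeq0.$$

Along $y+tu$, only the diagonal of $J=F^{-1}$ varies, and $\dot J=\mathrm{diag}(\xi)$. We have $\ddot F=2F\dot JF\dot JF-F\ddot JF$. The last term contributes $\langle Z,\ddot J\rangle=0$ to $\langle Q,\ddot F\rangle$, so
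$$\tfrac12\ddot\Psi=-\lambda+\xi^\top(Z\circ F)\xi.$$

Since $Z\circ D=0$ and $(Z+\lambda F)\circ(D-F)\succeq0$,
$$Z\circ F=-Z\circ(D-F)\preceq\lambda L.$$
Lemma B.2 now gives $\tfrac12\ddot\Psi\le-\lambda+\lambda\,\xi^\top L\xi<0$. This is impossible at a minimizer in the relative interior of a face. ∎

### B.3 Completing the Proof

Let $y_i=2p_i-1$. The uniqueness in Lemma B.1 gives $\Sigma=F(y)$. Since $F$ vanishes at the vertices, Lemma B.3 shows that, for all $\ell$ and $Q$,
$$\ell^\top y+\langle Q,yy^\top+\Sigma\rangle\ \ge\ \min_{z\in\{\pm1\}^n}\big(\ell^\top z+\langle Q,zz^\top\rangle\big).$$
By the separating hyperplane theorem, $(y,\ yy^\top+\Sigma)$ is a convex combination of the points $(z,zz^\top)$. The coefficients define a feasible design with covariance $\Sigma$.

**Optimality of $1/4$.** Let $1/4<\gamma'<\gamma$. Take two units with a common probability $p$, and set $\Sigma_{11}=\Sigma_{22}=v$ and $\Sigma_{12}=-\gamma'v^2$. For small $p$, we have $\Sigma\succ0$ and
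$$g:=(\Sigma^{-1})_{12}=\frac{\gamma'}{1-\gamma'^2v^2}\le\gamma.$$
So $G=g\mathbf 1\mathbf 1^\top$ satisfies the hypothesis with $\gamma$ in place of $1/4$. A design with this covariance would have
$$\Pr(z_1=z_2=1)=p^2+\Sigma_{12}/4=p^2\big(1-4\gamma'(1-p)^2\big),$$
which is negative for small $p$. ∎

## C Proofs of Theorem 4.3 and Proposition 4.5

*Proof of Theorem 4.3.* Define continuous functions on $[0,\infty)$ by $f(s)=g(s)=0$ for $s\le K$, and
$$f(s)=\frac{s-K}{s^2},\qquad g(s)=\frac1K-\frac1s\qquad\text{for }s>K.$$
They satisfy
$$0\le f\le\frac1{4K},\qquad 0\le g\le\frac1K,\qquad g-f-sfg=0,\qquad s-s^2f=\min\{s,K\}.$$

Write $r_i=r_K(v_i)$. For a diagonal matrix $D$ with entries $D_i\in[v_i,r_i]$, put $S=X^\top DX$ and consider the continuous map
$$D_i\ \longmapsto\ v_i+D_i^2\,x_i^\top f(S)x_i.$$
Its $i$th value lies between $v_i$ and $v_i+r_i^2/(4K)=r_i$. By Brouwer's theorem, it has a fixed point $D$. Set
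$$\Sigma=D-DXf(S)X^\top D.$$

The fixed-point equation says that $\Sigma_{ii}=v_i$. Multiplying out and using $g-f-sfg=0$ shows that
$$\Sigma^{-1}=D^{-1}+Xg(S)X^\top\succ0.$$
The second summand is positive semidefinite, with diagonal entries at most $1/K\le1/4$. By Theorem 4.2, some feasible design has covariance $\Sigma$. It satisfies
$$\Sigma\preceq D\preceq\mathrm{diag}(r_i),\qquad X^\top\Sigma X=S-Sf(S)S\preceq KI.$$

For the consequence, take $K=\max\{\kappa,4\}$ and $r=(1+\epsilon)v$. The inequality $K\ge\kappa$ is equivalent to $r-r^2/(4K)\ge v$, so $r_K(v)\le r$. Thus $K^*\le\max\{\kappa,4\}$. Theorem 4.1 supplies the lower bounds. ∎

We will use the standard ridge identity. For diagonal $W\succeq0$ and $c>0$,
$$\mu^\top W^{1/2}\big(I+cW^{1/2}XX^\top W^{1/2}\big)^{-1}W^{1/2}\mu=\min_\beta\Big\{\sum_iW_{ii}(\mu_i-x_i^\top\beta)^2+\frac{\|\beta\|^2}c\Big\}.\tag{6}$$
When $W\succ0$, the matrix on the left equals $(W^{-1}+cXX^\top)^{-1}$.

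*Proof of Proposition 4.5.* Apply Lemma B.1 with $G=XX^\top/K$ and $y_i=2p_i-1$. It gives $F=(D^{-1}+XX^\top/K)^{-1}$ with diagonal entries $v_i$. We have $D_i\ge v_i$ because $F\preceq D$. Also, $1/D_i+1/K\ge(F^{-1})_{ii}\ge1/v_i$. Theorem 4.2 realizes $F$, and (6) gives the formula. ∎

## D Proof of Theorem 4.4

For $y\in[-1,1]$, write $w(y)=w_c((1+y)/2)$. Then $w(\pm1)=0$. Taking $s=q$ in (1) shows that, for $|y|<1$,
$$\frac1{w(y)}+c\le\frac1{1-y^2}.\tag{7}$$

The function $w$ is concave. Indeed, the case $q\ge q_c$ of (1) is the case $c(1+|y|)^2\le1$. There,
$$w''(y)=\frac{2\big(c(1+3y^2)-1\big)}{\big(1-c(1-y^2)\big)^3}\le0,$$
because $1+3y^2\le(1+|y|)^2$. On the remaining intervals, $w$ is affine. The slopes agree at the junctions, since $q_c$ is a stationary point of $1/(1-s)-4cs$.

For $y\in[-1,1]^n$, let $H(y)$ be the matrix on the left of (6) with $W=\mathrm{diag}(w(y_i))$. It has three properties.

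- It vanishes outside the alive block. On that block, it is the inverse of the corresponding block of $\mathrm{diag}(1/w(y_i))+cXX^\top$.
- By (7), $H(y)_{ii}\ge1-y_i^2$.
- By (6), $\mu^\top H(y)\mu$ is a minimum of concave functions of $y$. So $H$ is concave in the Loewner order.

### D.1 Part (a): Existence

We show by induction on the number of alive coordinates that every $y$ is the mean of a design with covariance at most $H(y)$. At a vertex this is immediate.

Otherwise, work on the alive block. Let $t^*$ be the minimum of $\lambda_{\max}(C-H(y))$ over the compact convex set of covariances $C$ of designs with mean $y$. We must show that $t^*\le0$. By the minimax theorem, there is $Q\succeq0$ with $\mathrm{tr}\,Q=1$ such that
$$\langle Q,C-H(y)\rangle\ge t^*\quad\text{for every such }C.\tag{8}$$

Suppose first that $Q\succ0$. For an optimal $C$, the matrix $H(y)+t^*I-C$ is positive semidefinite, and by (8) its inner product with $Q$ is at most zero. It is therefore zero. Its diagonal gives $t^*=1-y_i^2-H(y)_{ii}\le0$.

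Suppose instead that $Qu=0$ for some $u\ne0$. The line through $y$ in direction $u$ leaves the face at two points $y^\pm$, each with fewer alive coordinates. Mix their designs, given by induction, so that the mean is $y$. By the law of total covariance and the concavity of $H$, the mixture has $C\preceq\gamma uu^\top+H(y)$ for some $\gamma>0$. Then (8) gives $t^*\le0$. ∎

### D.2 Part (a): Algorithm 1

Let $c\le1/4$. Then $q_c\le0$, so the weights in the algorithm are $w_j=w(y_j)$. If coordinate $i$ is not alive, step $i$ changes nothing. Otherwise it moves $y$ to $y'=y+(z_i-y_i)u$, where $u_i=1$, $u_j=-cw_jx_j^\top g$ for $j>i$, and $u_j=0$ for $j<i$.

Since $\|g\|\le1$, for $j>i$ we have
$$|y_j'-y_j|\le2cw_j\le\frac{2(1-y_j^2)}{3+y_j^2}\le1-|y_j|.$$
The last step follows from $3+y_j^2-2(1+|y_j|)=(1-|y_j|)^2\ge0$. So the iterates form a martingale in the cube, and the output is feasible.

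The definition of $g$ gives $X^\top u=g$. Writing $H=H(y)$, we get
$$(H^{-1}u)_j=u_j/w_j+cx_j^\top g=0$$
for every alive $j\ne i$. Hence $u=He_i/H_{ii}$. By block inversion,
$$H(y)=H_{ii}uu^\top+H^{(i)}(y),$$
where $H^{(i)}$ is defined like $H$ but with the $i$th weight set to zero.

By (6), $H^{(i)}$ is also concave, and $H(y')=H^{(i)}(y')$. Conditionally on the past, therefore,
$$\mathbb E\big[(y'-y)(y'-y)^\top+H(y')\big]\preceq(1-y_i^2)uu^\top+H^{(i)}(y)\preceq H(y).$$
Martingale increments are uncorrelated, and $H(z)=0$. Summing over the steps proves the bound. Each step forms and solves one $d\times d$ linear system. ∎

### D.3 Parts (b) and (c)

*Part (b).* Suppose that a positive function $\tilde w\le w_c$ has the property in (a). Apply it to units with $x_i=1$. Put $s=\sum_i\tilde w(p_i)$ and $m=\sum_ip_i$, and suppose $m\le1/2$. By (2),
$$4m(1-m)\le\mathrm{Var}(\mathbf 1^\top z)\le\frac s{1+cs}.$$
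If also $m\ge q_c$, this rearranges to $s\ge w_c(m)$.

For $q_c\le p\le1/2$, a single unit gives $\tilde w(p)\ge w_c(p)$. For $p<q_c$, two units with probabilities $p$ and $q_c-p$ give
$$\tilde w(p)+\tilde w(q_c-p)\ge w_c(q_c)=w_c(p)+w_c(q_c-p).$$
Since $\tilde w\le w_c$, in both cases $\tilde w(p)=w_c(p)$. For $p>1/2$, the same argument applies with control units counted in place of treated units. ∎

*Part (c).* Put $c=(1-\phi)/\bar\alpha$. We have $c<1$, because $\bar\alpha\ge\Gamma(1/(2p))=1-\phi+2p\phi$. Substituting $s=kp$ in (1) and using $\Gamma(k)\le\bar\alpha$ gives
$$\frac1{w_c(p)}=\min_{1\le k\le1/(2p)}\Big(\frac1{4p(1-kp)}-ck\Big)\ge\frac\phi{\bar\alpha}.$$
Part (a) yields a design with $\mathrm{Cov}(z)\preceq\bar\alpha(B^\top B)^{-1}$. Hence $\|\mathrm{Cov}(Bz)\|\le\bar\alpha$.

The function $\Gamma$ is quadratic, with leading coefficient $-4p^2(1-\phi)$ and vertex at
$$k^*=\frac12\Big(\frac1p-\frac\phi{1-\phi}\Big).$$
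The condition $k^*\le1$ is equivalent to $\phi\ge(1-2p)/(1-p)$, and in that case $\bar\alpha=\Gamma(1)$. Otherwise $\bar\alpha=\Gamma(k^*)$, which is the second expression in the theorem. Rounding $k^*$ to the nearest integer lowers $\Gamma$ by at most $(1-\phi)p^2$. Theorem 4.1 now gives both the lower bound and the equality case. ∎
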